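# dSTAR Learns Its Validation Set: Exact Limits of Validation-Filtered Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Like several other Byzantine defenses, dSTAR accepts a worker's gradient only if it agrees with the gradient of a validation set held by the server. We ask which model it learns when that set is reused and is smaller than the model. dSTAR first fits the validation set. With step size $\eta$, it then moves along the manifold of fitting models on a time scale of $\eta^{-3}$ updates, and we derive the limiting differential equation. The motion is driven by the logarithmic derivative at the origin of the workers' gradient density, rather than by their mean gradient. With $d$ parameters and $m<d$ validation constraints, one unit of this motion takes $\eta^{-d-3\max\{1,d/(2m)\}+o(1)}$ rounds, and a single worker that is almost always honest can choose its direction. In Gaussian linear regression, the dot-product test alone converges almost surely to the validation minimizer nearest to the true parameter. The full filter approaches the same point for large batches. For isotropic features the risk shows double descent: below $d$ examples, a larger clean validation set gives a worse model.

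## 1 Introduction

In distributed SGD, a server sends a model $\theta\in\mathbb R^d$ to $N$ workers, which return stochastic gradients of a loss $F$. Some workers are slow, and some may be Byzantine. Yan, Chaudhari and Kleinrock [1] address both problems with dSTAR. The server computes the gradient $g_v=\nabla F_v(\theta)$ of the loss on its own validation set. It tests each arriving gradient against $g_v$ and averages the first $k$ that pass.

The test also discards honest gradients, namely those that disagree with one particular sample, and it consults the same sample in every round. It can therefore change the problem being solved. Without any faults, dSTAR loses three points of CIFAR-10 accuracy relative to averaging [1, Table 3]. Yet related defenses do much better than training on the validation set alone [2, 6]. This raises a basic question: **which model does the filter learn, and how long does it take?**

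We answer it for small step sizes and smooth, possibly nonconvex, validation losses. The validation set fixes $m$ directions of the model, whatever the workers send. The workers control the other $d-m$ directions, through a vector field and at a speed that we identify. For linear regression we obtain the final model and its risk in closed form.

## 2 Related work

The object of study is the following test from [1].

**Definition 2.1 (dSTAR filter).** Given thresholds $S$ and $D$, a gradient passes at $\theta$ if it belongs to
$$K(\theta)=\{g:\ \|g-g_v\|^2\le S\|g_v\|,\quad \langle g,g_v\rangle\ge D\|g_v\|^2\}.$$

The analyses of validation-based defenses that we know give upper bounds on the error.

a) The analysis in [1] models $g_v$ as a fresh unbiased sample and, following Zeno++ [2], assumes that $\|g_v\|$ is bounded below. For a reused set, Lemma 5.1 shows that $\|g_v\|$ falls to $O(\eta)$.

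b) FLTrust [3] and AFLGuard [4] allow a reused set of $m$ examples. They bound the distance to the optimum by order $\sqrt{d/m}$. In isotropic regression their contraction arguments need $m\gtrsim d$.

c) Bant [5] has an additive error that measures the discrepancy between the validation and population gradients.

d) Liu et al. [7] obtain dimension-free bounds, but for a spectral aggregator that processes all gradients jointly.

None of these identifies the model that is learned. The closest exact limit we know is due to Yi et al. [8]. They show that retraining on self-generated, verifier-filtered data converges to the verifier's own estimate. This resembles our easy case $m\ge d$. Gong, Liu and Liu [9] deliberately modify gradients to minimize one loss over the minimizers of another. Here a lexicographic structure arises from rejection alone, and the second objective need not be $F$.

We borrow several ideas. Tracking a projection onto a manifold of minimizers follows Katzenberger [10] and Li, Wang and Arora [11], who find the time scale $\eta^{-2}$ for ordinary SGD. Averaging by occupation measures follows Kurtz [12]. The mechanism of Theorem 5.4, in which rare long waits dominate, is that of Bouchaud's trap model [13]. The risk formula in Corollary 6.3 is the known variance term of minimum-norm regression [14, 15]. Our contribution there is that the filter selects this estimator.

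## 3 Contributions

We prove: 1) a limit theorem for dSTAR in the overparameterized regime; 2) the exact exponent of its round complexity, with a transition at $m=d/2$; 3) that one worker can prescribe the limiting dynamics without seeing the validation set; 4) the limit point and risk in linear regression and, for the dot-product test, the acceptance rate. Table 1 compares these results with earlier guarantees.

**Table 1: Guarantees with a reused validation set**

| Method | Regime | Conclusion |
|---|---|---|
| FLTrust, AFLGuard | $m\gtrsim d$ | error at most of order $\sqrt{d/m}$ |
| Bant | any $m$ | error at most of the order of the validation discrepancy |
| dSTAR (this paper) | $m<d$, $\eta\to0$ | exact trajectory and round exponent |
| Dot-product test (this paper) | Gaussian regression, any $m$ | exact limit, acceptance rate up to $\sqrt{\text{batch size}}$ |

## 4 Assumptions

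**A1 (Validation loss).** After subtracting its minimum, $F_v\ge0$ is $C^\infty$, has an $L$-Lipschitz gradient, and satisfies $\|\nabla F_v\|^2\ge2\mu F_v$ for some $\mu>0$.

**A2 (Overparameterization).** The set $\mathcal M=\{F_v=0\}$ is a smooth submanifold of codimension $m$, with $1\le m<d$. The Hessian $Q_z=\nabla^2F_v(z)$ has rank $m$ at every $z\in\mathcal M$.

**A3 (Workers).** Given the past, the $N$ messages of a round at $\theta$ are independent, with densities $p^i(\theta,\cdot)$. Their average $p=\frac1N\sum_ip^i$ is positive, and $p$ and $\nabla_gp$ are locally Lipschitz in $(\theta,g)$. The arrival order may depend arbitrarily on the past and on the messages.

A2 holds for a smooth model that can fit $m$ scalar labels under the squared loss, with a full-rank Jacobian at the fitting points. A3 does not require unbiased messages. We write $P_z$ for the orthogonal projection onto the tangent space $\ker Q_z$.

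## 5 Algorithm

dSTAR sets $S$ and $D$ in a warm-up round and then freezes them. We condition on their values and assume $0<S<\infty$ and $0<D\le1$. The bound $D\le 1$ only ensures that $K(\theta)$ has positive volume even far from $\mathcal M$.

In each *round*, the server collects messages until $k$ have passed or all $N$ have arrived. If none passed, the model is unchanged. Otherwise the round is an *update*,
$$\theta_{t+1}=\theta_t-\eta\,\bar g_t,$$
where $\bar g_t$ is the average of the accepted messages. The index $t$ counts updates. Asymptotic notation in this section refers to $\eta\to0$ with everything else fixed.

### 5.1 Convergence analysis

The first phase is deterministic.

**Lemma 5.1 (Proof in the appendix).** *Assume A1 and $\eta\le D/(4L)$, and put $B=2L^2S^2/(\mu D^2)$. Whatever the workers send,*
$$F_v(\theta_t)\le(1-\eta\mu D)^tF_v(\theta_0)+\tfrac12B\eta^2.\tag{1}$$
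*Fix $\theta_0\notin\mathcal M$, and let the landing time $t_0$ be the first $t$ with $F_v(\theta_t)\le B\eta^2$. Then*
$$t_0=O(\eta^{-1}\log(1/\eta)),\qquad \|\theta_{t_0}\|=O(1),\qquad \|g_v(\theta_{t_0})\|\asymp\eta .$$

Two quantities describe what happens after landing. The first is the *score at the origin*,
$$\Psi(\theta)=\nabla_g\log p(\theta,g)\big|_{g=0}.$$
For the second, fix $z\in\mathcal M$ and consider the Markov chain on $\operatorname{range}(Q_z)\setminus\{0\}$ given by
$$\zeta'=\zeta-\sqrt{\|\zeta\|}\,Q_zU,\qquad U\text{ uniform on }\{U\in\mathbb R^d:\|U\|\le1,\ \langle U,\zeta\rangle\ge0\}.\tag{2}$$
Lemma A.3 shows that it has a unique invariant law $\nu_z$, and that $\kappa(z)=\int\|\zeta\|\,d\nu_z$ is finite, positive and continuous.

**Theorem 5.2 (Proof in the appendix).** *Assume A1–A3. Start dSTAR at points $\theta_0^\eta\to z_0\in\mathcal M$ with $\|g_v(\theta_0^\eta)\|\asymp\eta$, as at the landing time. Suppose that the solution of*
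$$\dot z=-\frac{S^2\kappa(z)}{d+2}\,P_z\Psi(z),\qquad z(0)=z_0,\tag{3}$$
*exists on $[0,T]$, where $T>0$. Then*
$$\sup_{0\le s\le T}\big\|\theta_{\lfloor s/\eta^3\rfloor}-z(s)\big\|\to0\quad\text{in probability.}$$

**Remark 5.3.** The limit does not depend on $k$, $D$ or the arrival order. For Gaussian gradients with mean $\nabla F$ and covariance $\Sigma$, we have $\Psi=\Sigma^{-1}\nabla F$. For skewed noise, $\Psi$ need not vanish where $\nabla F$ does.

The exponent 3 comes from the particular normalization in Definition 2.1. Accepted gradients have size $\rho=\sqrt{S\|g_v\|}$, and $\|g_v\|$ settles at the step length $\eta\rho$. Hence $\rho\asymp\eta$. The density is nearly flat on so small a ball, so the tangential mean is only of order $\rho^2$. The drift per update is then $\eta\rho^2\asymp\eta^3$.

### 5.2 Time complexity

Theorem 5.2 counts updates. The number of rounds is much larger.

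**Theorem 5.4 (Proof in the appendix).** *In the setting of Theorem 5.2, let $\mathcal T_\eta$ be the number of rounds needed for $\lfloor T/\eta^3\rfloor$ updates. Then*
$$\frac{\log\mathcal T_\eta}{\log(1/\eta)}\to d+3\max\Big\{1,\frac d{2m}\Big\}\quad\text{in probability.}$$

Straggler tolerance is therefore lost in this phase. With high probability, in all but a fraction $\eta^{d-o(1)}$ of the rounds, the server waits for every worker and accepts nothing. For $m<d/2$ the exponent is set by rare updates that land unusually close to $\mathcal M$.

### 5.3 Byzantine resilience analysis

By (1), no attacker can move the model away from $\mathcal M$. Along $\mathcal M$, one attacker suffices.

**Corollary 5.5.** *Let the honest density $p^h$ satisfy A3. Let $w$ be any locally Lipschitz vector field, and let $0<\epsilon<1$. A single worker that acts honestly with probability $1-\epsilon$ in each round can make $\Psi=w$ in (3). Its strategy depends on $p^h$, but not on the validation set, $S$, $D$ or $\eta$.*

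*Proof.* Let $\phi$ be the standard normal density on $\mathbb R^d$. With probability $\epsilon$, the worker samples from $\phi(g)(1+\tanh\langle a(\theta),g\rangle)$. This is a density because $\tanh$ is odd. Then
$$\Psi(\theta)=\frac{(N-\epsilon)\nabla_gp^h(\theta,0)+\epsilon\phi(0)\,a(\theta)}{(N-\epsilon)p^h(\theta,0)+\epsilon\phi(0)}.$$
Solving $\Psi=w$ gives a locally Lipschitz $a$, so A3 holds. ∎

For example, $w=-\nabla F$ makes dSTAR ascend the true loss along $\mathcal M$ while the validation loss stays $O(\eta^2)$.

## 6 Results for linear regression

Let $y=x^\top\theta^*+\sigma\xi$, where $x\sim\mathcal N(0,H)$ and $\xi\sim\mathcal N(0,1)$ are independent, $H\succ0$ and $\sigma>0$. The risk is
$$\mathcal R(\theta)=\sigma^2+(\theta-\theta^*)^\top H(\theta-\theta^*).$$
All workers are now honest and send $g=\frac1b\sum_{i=1}^b(x_i^\top\theta-y_i)x_i$, computed on $b$ fresh examples.

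The validation set is any $(A,y_v)$ with $A\in\mathbb R^{m\times d}$ of full rank. Its loss is $\frac1{2m}\|A\theta-y_v\|^2$, with set of minimizers $\mathcal M$. We fix $\theta_0\notin\mathcal M$. The Euclidean projection of $\theta^*$ onto $\mathcal M$ is
$$\theta^\dagger=\theta^*+A^+(y_v-A\theta^*).$$
For anisotropic $H$ this is generally not the point of $\mathcal M$ with the smallest risk.

**Theorem 6.1 (Full filter; proof in the appendix).** *If $m\ge d$, then $\limsup_t\|\theta_t-\theta^\dagger\|=O(\eta)$. If $m<d$ and $b\ge d+3$, then $\kappa$ is constant and, for every $T$,*
$$\sup_{s\le T}\Big\|\theta_{t_0+\lfloor s/\eta^3\rfloor}-\theta^\dagger-e^{-\lambda s}(\theta_{t_0}-\theta^\dagger)\Big\|\to0\ \text{ in probability},\qquad\lambda=\frac{S^2\kappa b}{(d+2)\sigma^2}.$$
*For any $b\ge1$, if $g$ is replaced by a Gaussian with the same mean and covariance, then A3 holds and every solution of (3) converges to $\theta^\dagger$.*

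Removing the distance test removes the slow time scale but leaves the limit unchanged. The next result needs no condition on the batch size.

**Theorem 6.2 (Dot-product test; proof in the appendix).** *Let $S=\infty$ and $D\ge0$, and let the arrival order be independent of the messages. Use step $\eta_t$ at update $t$, with $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$. For all $m,d,b,k$ and $N$, we have $\theta_t\to\theta^\dagger$ almost surely. If $\eta_t=c/(t+1)$ with $c$ large enough, then $\mathbb E\|\theta_t-\theta^\dagger\|^2=O(1/t)$.*

**Corollary 6.3 (Proof in the appendix).** *Let $H=I$, and draw the validation set from the same model. Then $\|\theta^\dagger-\theta^*\|^2/\sigma^2$ is distributed as the ratio $\chi^2_{\min(m,d)}/\chi^2_{|d-m|+1}$ of independent chi-squared variables. Hence*
$$\mathbb E\,\mathcal R(\theta^\dagger)-\sigma^2=\sigma^2\,\frac{\min(m,d)}{|d-m|-1}\qquad(|d-m|\ge2),$$
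*and the expectation is infinite if $|d-m|\le1$. Gradient descent on the validation set alone has the additional expected risk $(1-m/d)_+\|\theta_0-\theta^*\|^2$.*

Thus the workers remove exactly the bias of server-only training and none of its variance. For $m\ll d$ the excess risk is about $\sigma^2m/d$, in a regime where bounds of order $d/m$ are uninformative. For $m\ge d$ the workers contribute nothing to the limit.

The same risk determines how many gradients the server must inspect.

**Theorem 6.4 (Proof in the appendix).** *In Theorem 6.2, take $\eta_t=c/(t+1)$ with any $c>0$. Let $\alpha_t$ be the probability that an honest gradient passes at $\theta_t$, and put $\Lambda=(\mathcal R(\theta^\dagger)/\sigma^2)^{b/2}$. Almost surely,*
$$\Lambda\le\liminf_{n\to\infty}\frac1n\sum_{t<n}\frac1{\alpha_t}\le\limsup_{t\to\infty}\frac1{\alpha_t}\le\sqrt{2\pi(b+1)}\,\Lambda.$$

For $H=I$, $b=256$, $m=d/10$ and large $d$, this means at least about $7\times10^5$ honest gradients per accepted one.

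## 7 Discussion and conclusion

Under dSTAR, a reused validation set acts as a hard constraint on the model. In the constrained directions the workers can neither harm nor help. In the remaining directions they can do both, and (3) describes how.

Our results concern plain SGD steps with the full validation gradient. They do not cover minibatch validation gradients, the Adam optimizer used in the experiments of [1], or the rescaling used by Zeno++ and FLTrust. Theorems 5.2 and 5.4 hold in fixed dimension and need a regular gradient density near the origin. In particular, the full filter with exact least-squares batches of size $b<d+3$ remains open.

## A Appendix

Write $r=\|g_v\|$, $u=g_v/r$ and $\rho=\sqrt{Sr}$. Let $\mathbb E_t$ denote expectation given the history up to the moment $\theta_t$ is reached. Positive constants $c,C$ may change from line to line. They do not depend on $\eta$, $t$ or the arrival order.

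### A.1 Proof of Lemma 5.1

The set $K(\theta_t)$ is convex, so it contains $\bar g_t$. Hence $\langle\bar g_t,g_v\rangle\ge Dr_t^2$ and $\|\bar g_t\|\le r_t+\rho_t$. Smoothness gives
$$F_v(\theta_{t+1})\le F_v(\theta_t)-\eta Dr_t^2+L\eta^2(r_t^2+Sr_t)\le F_v(\theta_t)-\frac{\eta D}2r_t^2+\frac{L^2S^2\eta^3}D.$$
Here we used $L\eta\le D/4$ and $L\eta^2Sr\le\eta Dr^2/4+L^2S^2\eta^3/D$. Substituting $r_t^2\ge2\mu F_v(\theta_t)$ and iterating proves (1) and the bound on $t_0$.

For $t<t_0$, (1) implies $F_v(\theta_t)\le2(1-\eta\mu D)^tF_v(\theta_0)$. Since $r^2\le2LF_v$, the path length up to $t_0$ is at most $C\eta\sum_t(1-\eta\mu D)^{t/4}=O(1)$.

Finally, $r_{t_0}^2\le2LB\eta^2$ and $r_{t_0-1}^2\ge2\mu B\eta^2$. For small $\eta$ it follows that
$$r_{t_0}\ge r_{t_0-1}-L\eta(r_{t_0-1}+\rho_{t_0-1})\ge r_{t_0-1}/2.\qquad∎$$

### A.2 One update near the manifold

In Sections A.2–A.5, every run starts with $0<r_0=O(\eta)$. By (1), deterministically and for all $t$,
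$$r_t=O(\eta),\qquad\rho_t=O(\sqrt\eta),\qquad\|\theta_{t+1}-\theta_t\|\le2\eta\rho_t=O(\eta^{3/2}).\tag{4}$$

Let $\Pi$ be the nearest-point projection onto $\mathcal M$, which is smooth near $\mathcal M$. Let $\mathcal U$ be a thin compact neighborhood of the point or compact path in $\mathcal M$ under consideration, and let $t_{\mathcal U}$ be the first exit time from $\mathcal U$.

With $z=\Pi(\theta)$, we have $g_v=Q_z(\theta-z)+O(\|\theta-z\|^2)$. Since $\theta-z\perp\ker Q_z$ and $P_zQ_z=0$, the following hold on a neighborhood of $\mathcal U$:
$$\|\theta-z\|\asymp\langle\theta-z,u\rangle\asymp r,\qquad\Pi'(\theta)=P_z+O(r),\qquad P_zu=O(r).\tag{5}$$

**Lemma A.1.** *Let $\theta\in\mathcal U$ with $0<r=O(\eta)$, and let $\bar g$ be the aggregate of the next update.*

(a) *Each round is an update with probability $\asymp\rho^d$.*

(b) *The density of $\bar g$ is $\asymp\rho^{-d}$ on $K(\theta)$. The law of $\bar g/\rho$ is within total variation $O(\rho)$ of the uniform law on $B_u=\{U:\|U\|\le1,\langle U,u\rangle\ge0\}$.*

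(c) *$\mathbb E\bar g=\beta u+\frac{\rho^2}{d+2}\Psi(\theta)+O(\rho^3)$ for a scalar $\beta=O(\rho)$.*

*Proof.* Since $r/\rho=\rho/S$, the symmetric difference of $K/\rho$ and $B_u$ has volume $O(\rho)$. So each worker passes with probability $O(\rho^d)$, and these probabilities sum to $N\int_Kp\asymp\rho^d$. This gives (a).

On the event that exactly one message passes, that message has sub-probability density $Np(\theta,g)(1-O(\rho^d))$ on $K$. Two or more pass with probability $O(\rho^{2d})$. Hence the density of $\bar g$ is at least $c\rho^{-d}$ on $K$, and its law is within total variation $O(\rho^d)$ of $p(\theta,\cdot)$ conditioned on $K$.

For a fixed nonempty set of workers, consider the average of their messages on the event that they all pass. Conditioning on all but one of them shows that it has a bounded sub-probability density. Summing over the sets and dividing by the probability in (a) gives the upper bound $C\rho^{-d}$. By A3,
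$$p(\theta,g)=p(\theta,0)\big(1+\langle\Psi,g\rangle+O(\rho^2)\big)\quad\text{on }K,\tag{6}$$
which completes (b).

For (c), let $g^\perp=(I-uu^\top)g$. The set $K$ is invariant under all orthogonal maps that fix $u$. Under the uniform law on $K$, therefore, $g^\perp$ and $\langle g,u\rangle g^\perp$ have mean zero, and
$$\mathbb E\,g^\perp(g^\perp)^\top=\Big(\frac{\rho^2}{d+2}+O(\rho^3)\Big)(I-uu^\top).$$
The constant is obtained by comparison with $B_u$, since a coordinate of a uniform point of the unit ball has second moment $1/(d+2)$.

Tilting by (6) gives $g^\perp$ the mean $\rho^2\Psi^\perp/(d+2)+O(\rho^3)$. Passing to the law of $\bar g$ adds $O(\rho^{d+1})=O(\rho^3)$, as $d\ge2$. The components along $u$ are absorbed into $\beta$. ∎

Since the aggregate has a density, $r_t>0$ for all $t$ almost surely.

### A.3 The fast variable

Put $\zeta_t=g_v(\theta_t)/(S\eta^2)$ and $X_t=\|\zeta_t\|$, so that $\rho_t=S\eta\sqrt{X_t}$.

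**Lemma A.2.** *For all $n\ge1$, $t\ge0$ and $0<a<m$,*
$$\frac1n\sum_{j<n}\mathbb E[X_j^{3/2};\,j<t_{\mathcal U}]\le C\Big(1+\frac{X_0^2}n\Big),\qquad\mathbb E[X_t^{-a};\,t<t_{\mathcal U}]\le\max\{C_a,X_0^{-a}\}.$$

*Proof.* Before exit, Lemma A.1(b) gives $\mathbb E_t\langle\bar g_t,u_t\rangle\ge c\rho_t$. Hence
$$\mathbb E_tF_v(\theta_{t+1})-F_v(\theta_t)\le-c\eta r_t\rho_t+2L\eta^2\rho_t^2\le\eta^4\big(C-cX_t^{3/2}\big).$$
Summing and using $0\le F_v$ and $F_v(\theta_0)\le C\eta^4X_0^2$ gives the first bound.

For the second, let $h=\eta\rho_t=S\eta^2\sqrt{X_t}$. The point $\theta_{t+1}$ lies in a ball of radius $2h$ and has density at most $Ch^{-d}$. For $\epsilon\le h$, the part of this ball within distance $\epsilon$ of $\mathcal M$ has volume at most $C\epsilon^mh^{d-m}$. By (5), the conditional probability that $r_{t+1}\le\epsilon$ is at most $C(\epsilon/h)^m$.

Integrating gives $\mathbb E_tX_{t+1}^{-a}\le C'_aX_t^{-a/2}$. By Jensen's inequality, the quantities $x_t=\mathbb E[X_t^{-a};t<t_{\mathcal U}]$ satisfy $x_{t+1}\le C'_a\sqrt{x_t}$. Induction finishes the proof. ∎

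Let $M=\lceil1/\eta\rceil$. Call $\frac1M\sum_{t<M}\operatorname{Law}(\zeta_t)$ the *occupation law* of a run.

**Lemma A.3.** *The chain (2) has a unique invariant law $\nu_z$, which charges every punctured neighborhood of $0$. For any sequence of runs with $\eta\to0$, $\theta_0\to z$ and $X_0\asymp1$, the occupation laws converge weakly to $\nu_z$. The map $z\mapsto\nu_z$ is weakly continuous, and $\int\|\zeta\|^{3/2}d\nu_z$ is locally bounded. In particular, $\kappa$ is finite, positive and continuous.*

*Proof.* **Uniqueness.** From $\zeta$, the next state of (2) has a density on $\operatorname{range}Q_z$ that is positive on
$$O(\zeta)=\{\zeta-\sqrt{\|\zeta\|}\,Q_zw:\ w\in\operatorname{range}Q_z,\ \|w\|<1,\ \langle w,\zeta\rangle>0\}.$$
The condition $\zeta'\in O(\zeta)$ is open in $(\zeta,\zeta')$. So if $\zeta$ is in the support of an invariant law, that law has an almost everywhere positive density near each point of $O(\zeta)$.

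Let $\lambda_-$ be the least positive eigenvalue of $Q_z$. Taking $w=aQ_z^+\zeta/\sqrt{\|\zeta\|}$ shows that $(1-a)\zeta\in O(\zeta)$ whenever $0<a<\lambda_-/\sqrt{\|\zeta\|}$. By iteration, the support contains a point with $\|\zeta\|<\lambda_-^2$. At that point $a=1$ is allowed, so $0\in O(\zeta)$.

Every invariant law therefore has a positive density near $0$, and no two are mutually singular. If two were distinct, the normalized positive and negative parts of their difference would be mutually singular invariant laws. This proves uniqueness.

**Existence and convergence.** By (4), $M$ updates move $\theta$ by $O(\sqrt\eta)$, so the runs stay within $o(1)$ of $z$. By Lemma A.2 with $a=1/2$, the occupation laws are tight on $\mathbb R^d\setminus\{0\}$. By (5), every limit is carried by $\operatorname{range}Q_z$. Taylor expansion gives
$$\zeta_{t+1}=\zeta_t-\sqrt{X_t}\,\nabla^2F_v(\theta_t)\,\bar g_t/\rho_t+O(\rho_t^2).$$

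Let $\varphi$ be bounded and Lipschitz. Let $\mathcal P\varphi(\zeta)$ be the mean of $\varphi(\zeta')$ under (2), defined by the same formula for all $\zeta\ne0$. This function is bounded and continuous. By Lemma A.1(b), $\mathbb E_t\varphi(\zeta_{t+1})-\mathcal P\varphi(\zeta_t)\to0$, uniformly while $X_t$ is bounded. Averaging over $t<M$ and telescoping shows that every limit $\nu$ satisfies $\nu(\mathcal P\varphi)=\nu(\varphi)$. So $\nu_z$ exists and is the only limit. The moment bound passes to the limit from Lemma A.2.

**Continuity.** Given $z_j\to z$, choose a run with $\eta<1/j$, $X_0=1$ and $\|\theta_0-z_j\|<1/j$ whose occupation law is within $1/j$ of $\nu_{z_j}$ in the Prokhorov metric. These occupation laws converge to $\nu_z$, so $\nu_{z_j}\to\nu_z$. ∎

From now on we work in the setting of Theorem 5.2. Thus $X_0\asymp1/\eta$, and $\mathcal U$ is a neighborhood of $z([0,T])$. Put $n=\lfloor T/\eta^3\rfloor$ and $\hat z_t=\Pi(\theta_t)$. Since $X_0^2/n\to0$, both bounds in Lemma A.2 are $O(1)$.

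**Lemma A.4.** *If $\varphi$ is bounded and continuous, or $\varphi(\zeta)=\|\zeta\|$, then*
$$\max_{t\le n\wedge t_{\mathcal U}}\ \frac1n\Big|\sum_{j<t}\big(\varphi(\zeta_j)-\nu_{\hat z_j}(\varphi)\big)\Big|\to0\quad\text{in probability.}$$

*Proof.* Let $\varphi$ be bounded, and fix $J>1$. Call $t<n\wedge t_{\mathcal U}$ *bad* if $X_t\notin[1/J,J]$. By Lemma A.2 and Markov's inequality, the expected number of bad times is at most $Cn/\sqrt J$. Some residue class modulo $M$ therefore contains at most $Cn/(M\sqrt J)$ bad times in expectation. Cut time into blocks of length $M$ starting in that class, and keep those that start before $n\wedge t_{\mathcal U}$.

Blocks with a bad start contribute at most $Cn/\sqrt J$ in expected absolute value. For any other block, the conditional expectation of its sum given the past is $o(M)$, uniformly. Otherwise, compactness would give a sequence of starting points converging to a point of $\mathcal M$ and contradicting Lemma A.3.

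The centered block sums are $O(n/M)$ martingale differences of size $O(M)$. By Doob's inequality, their largest partial sum is $O(\sqrt{nM})=o(n)$ in $L^2$. The initial and final partial blocks contribute $O(M)$. Let $\eta\to0$ and then $J\to\infty$.

For the norm, truncate at $J$. The $3/2$-moment bounds in Lemmas A.2 and A.3 make the expected error $O(J^{-1/2})$. ∎

### A.4 Proof of Theorem 5.2

Put $V(z)=P_z\Psi(z)$ and $v(z)=S^2\kappa(z)/(d+2)$. Extend them from $\Pi(\mathcal U)$ to $\mathbb R^d$ so that $V$ is bounded and Lipschitz, and $v$ is continuous and lies between positive constants. Let $y$ and $\tau$ solve
$$\dot y=-V(y),\quad y(0)=z_0,\qquad\dot\tau=v(y(\tau)),\quad\tau(0)=0.$$
The first solution is unique by the Lipschitz property, and the second by separation of variables. The solution of (3) is then unique and equals $y(\tau(s))$.

Define the random clock by
$$h_t=\frac{\eta\rho_t^2}{d+2}=\frac{\eta^3S^2X_t}{d+2},\qquad\tau_t=\sum_{j<t}h_j.$$
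We have $h_t=O(\eta^2)$ by (4), and $\mathbb E\tau_{n\wedge t_{\mathcal U}}\le C$ by Lemma A.2.

Before exit, $\hat z_{t+1}-\hat z_t=-\eta\Pi'(\theta_t)\bar g_t+O(\eta^2\rho_t^2)$. Apply Lemma A.1(c). By (5), the term along $u$ satisfies $\beta\,\Pi'(\theta_t)u_t=O(\rho_tr_t)=O(\rho_t^3)$. Using $\rho_t=O(\sqrt\eta)$, we obtain
$$\hat z_{t+1}=\hat z_t-h_t\big(V(\hat z_t)+O(\sqrt\eta)\big)+\Delta_{t+1},$$
where $\mathbb E_t\Delta_{t+1}=0$ and $\|\Delta_{t+1}\|^2\le C\eta^2\rho_t^2\le C\eta h_t$.

By Doob's inequality, the partial sums of the $\Delta_t$ up to $n\wedge t_{\mathcal U}$ are uniformly $O(\sqrt\eta)$ in $L^2$. The recursion is thus a perturbed Euler scheme for $y$, over a time interval whose length is bounded in probability. The discrete Gronwall inequality gives
$$\max_{t\le n\wedge t_{\mathcal U}}\|\hat z_t-y(\tau_t)\|\to0\quad\text{in probability.}\tag{7}$$

Lemma A.4 and (7) now give, uniformly for $t\le n\wedge t_{\mathcal U}$,
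$$\tau_t=\eta^3\sum_{j<t}v(y(\tau_j))+o_{\mathbb P}(1).$$
By the Arzelà–Ascoli theorem and the uniqueness of $\tau(\cdot)$, we get $\tau_t-\tau(\eta^3t)\to0$ uniformly in this range, in probability.

Since $\|\theta_t-\hat z_t\|=O(\eta)$, the same holds for $\theta_t-z(\eta^3t)$. The path $z([0,T])$ lies in the interior of $\mathcal U$, so $\mathbb P(t_{\mathcal U}\le n)\to0$. ∎

### A.5 Proof of Theorem 5.4

Let $W_t$ be the number of rounds spent at $\theta_t$, so that $\mathcal T_\eta=\sum_{t<n}W_t$. Before exit, Lemma A.1(a) shows that $W_t$ is conditionally geometric with mean $\asymp\eta^{-d}X_t^{-d/2}$.

**Upper bound.** Take $0<\gamma<\min\{1,2m/d\}$. Subadditivity, Jensen's inequality and Lemma A.2 with $a=\gamma d/2$ give
$$\mathbb E[\mathcal T_\eta^\gamma;\,t_{\mathcal U}>n]\le C\eta^{-d\gamma}\sum_{t<n}\mathbb E[X_t^{-\gamma d/2};\,t<t_{\mathcal U}]\le C\eta^{-d\gamma-3}.$$
So $\mathcal T_\eta=O_{\mathbb P}(\eta^{-d-3/\gamma})$. Let $\gamma$ increase to $\min\{1,2m/d\}$.

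**Lower bound.** Fix a small $a_2>0$. By Lemma A.3 there is $a_1>0$ with $\nu_{z_0}(a_1<\|\zeta\|<a_2)>0$. Call $t<(n-1)\wedge t_{\mathcal U}$ a *visit* if $X_t\in[a_1,a_2]$.

Apply Lemma A.4 to a continuous $\varphi$ with values in $[0,1]$, supported in this annulus, with $\nu_{z_0}(\varphi)>0$. By continuity, $\int_0^T\nu_{z(s)}(\varphi)\,ds>0$. Together with Theorem 5.2, this shows that there are at least $cn$ visits with probability tending to one.

At each visit, $W_t\ge c\eta^{-d}$ with conditional probability at least $1/2$. Azuma's inequality gives $\mathcal T_\eta\ge c\eta^{-d-3}$ with probability tending to one.

For the other exponent, consider at a visit the vector $g_0=(\theta_t-\hat z_t)/\eta$, which would move the model exactly onto $\mathcal M$. By (5),
$$\|g_0\|\asymp\langle g_0,u_t\rangle\asymp r_t/\eta=\rho_t\sqrt{X_t}.$$
For small enough $a_2$, we thus have $\|g_0\|\le\rho_t/2$ and $\langle g_0,u_t\rangle\ge c\rho_t$. Since $\rho_t\asymp\eta$ and $r_t=o(\rho_t)$, the set $K(\theta_t)$ contains a ball of radius $c\eta$ about $g_0$.

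By Lemma A.1(b), $\theta_{t+1}$ has density at least $c\eta^{-2d}$ on a ball of radius $c\eta^2$ about $\hat z_t\in\mathcal M$. Hence, for small $\epsilon$, the event $X_{t+1}\le\epsilon$ has conditional probability at least $c\epsilon^m$.

Take $\epsilon=\eta^{(3-\iota)/m}$ with $0<\iota<3$. Then $n\epsilon^m\to\infty$, so with probability tending to one this event follows some visit. After its first occurrence, the next waiting time exceeds $\eta^{\iota-d}\epsilon^{-d/2}$ with probability tending to one. Letting $\iota\to0$ gives the exponent $d+3d/(2m)$. ∎

### A.6 Linear regression

Write $\delta=\theta-\theta^*$, $\delta^\dagger=\theta^\dagger-\theta^*$, $e=\theta-\theta^\dagger$ and $Q=A^\top A/m$. Then $g_v=Qe$ and $\delta^\dagger\in\operatorname{range}Q$, so
$$\langle u,e\rangle\ge0,\qquad|\langle\delta^\dagger,e\rangle|\le Cr.\tag{8}$$
The residuals $\ell_i=x_i^\top\delta-\sigma\xi_i$ have variance $\mathcal R=\mathcal R(\theta)$, and $g=\frac1b\sum_i\ell_ix_i$.

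**Proof of Theorem 6.1.** A1 always holds, and A2 holds when $m<d$. If $m\ge d$, then $Q\succ0$ and the claim follows from (1).

Let $m<d$. The vector $x_i-H\delta\,\ell_i/\mathcal R$ is Gaussian and independent of $\ell_i$. So, given $q=\sum_i\ell_i^2/(b\mathcal R)\sim\chi_b^2/b$, we have
$$g\sim\mathcal N(qH\delta,\,q\Gamma),\qquad\Gamma=(\mathcal RH-H\delta\delta^\top H)/b\succ0.$$
Since $\Gamma\delta=\sigma^2H\delta/b$, the density of $g$ is
$$p(\theta,g)=\frac{e^{b\langle\delta,g\rangle/\sigma^2}}{\sqrt{\det(2\pi\Gamma)}}\ \mathbb E\Big[q^{-d/2}\exp\Big(-\frac{g^\top\Gamma^{-1}g}{2q}-\frac{qb\,\delta^\top H\delta}{2\sigma^2}\Big)\Big].$$
Derivatives of the integrand of order at most two in $(\theta,g)$ are locally bounded by $Cq^{-d/2}(q^{-1}+q^2)$. This is integrable when $b\ge d+3$, so A3 holds.

The expectation is even in $g$, so $\Psi=b\delta/\sigma^2$. On $\mathcal M$ we have $Q_z=Q$ and $P_z(z-\theta^*)=z-\theta^\dagger$. Thus (3) reads $\dot z=-\lambda(z-\theta^\dagger)$.

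By Lemma 5.1, every sequence of possible landing points has a subsequence that satisfies the hypothesis of Theorem 5.2. The convergence in that theorem is therefore uniform over landing points. Conditioning on the history up to $t_0$ proves the claim.

Finally, $g$ has mean $H\delta$ and covariance $\Sigma=(\mathcal RH+H\delta\delta^\top H)/b$. The Gaussian with these moments satisfies A3 and has
$$\Psi=\Sigma^{-1}H\delta=\frac{b\,\delta}{\sigma^2+2\delta^\top H\delta}.$$
Equation (3) is then a time change of the previous flow, with a rate bounded below on bounded sets. ∎

**Proof of Theorem 6.2.** A gradient passes when $Z:=\langle g,u\rangle\ge Dr$. The arrival order is independent of the messages. So, given their number, the accepted gradients are independent with the law of $g$ conditioned on passing. Since $Z$ has no atoms, the iterates avoid $\mathcal M$ almost surely.

*Step 1: acceptance is uniformly likely.* Let $\gamma=u^\top H\delta/\sqrt{\mathcal R\,u^\top Hu}$ be the correlation of $\ell_i$ and $x_i^\top u$. Then $Z$ has the law of $\sqrt{\mathcal R\,u^\top Hu}\,Z_\gamma$, where
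$$Z_\gamma=\frac{\|\omega\|}b\Big(\gamma\|\omega\|+\sqrt{1-\gamma^2}\,\omega_0\Big),\qquad(\omega_0,\omega)\sim\mathcal N(0,I_{1+b}).\tag{9}$$

We claim that $\inf_{\theta\notin\mathcal M}\gamma>-1$. Suppose $\gamma\to-1$ along a sequence. Since $\gamma^2\le1-\sigma^2/\mathcal R$, we have $\|\delta\|\to\infty$. The equality case of Cauchy–Schwarz then forces $u+\delta/\|\delta\|\to0$. This contradicts $\langle u,\delta\rangle\ge-\|\delta^\dagger\|$, which follows from (8).

The scaled threshold $Dr/\sqrt{\mathcal R\,u^\top Hu}$ is bounded by a constant $C_0$. The probability $\mathbb P(Z_\gamma>C_0+1)$ is continuous and positive for $\gamma\in(-1,1]$, hence bounded below uniformly in $\theta$. Therefore the acceptance probability is at least a positive constant. Since $Z\ge0$ on acceptance, we also get
$$\langle g_v,\mathbb E\bar g\rangle\ge c_1r,\qquad\mathbb E\|\bar g\|^2\le C\,\mathbb E\|g\|^2\le C(1+\|e\|^2).\tag{10}$$

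*Step 2: the direction of the accepted mean.* Let $\chi$ be smooth and nondecreasing, equal to $0$ below $Dr$ and to $1$ above $Dr+\epsilon$. We have $\nabla_{x_i}Z=((x_i^\top u)\delta+\ell_iu)/b$. Gaussian integration by parts in each $x_i$ gives
$$H^{-1}\mathbb E[g\chi(Z)]=\mathbb E\Big[\chi(Z)+\frac{Z\chi'(Z)}b\Big]\delta+\mathbb E\Big[\frac{\chi'(Z)}{b^2}\sum_i\ell_i^2\Big]u.\tag{11}$$
The coefficient of $u$ is nonnegative. Also $Z\chi'(Z)\ge0$, because $Dr\ge0$.

The variable $Z$ is a quadratic form in a standard Gaussian vector $G$ of dimension $j=b(d+1)$. Euler's identity and another integration by parts give
$$2\,\mathbb E[Z\chi'(Z)]=\mathbb E\langle G,\nabla_G\chi(Z)\rangle=\mathbb E[(\|G\|^2-j)\chi(Z)]\le\sqrt{2j}.$$
So the coefficient of $\delta$ in (11) lies between $\mathbb E\chi(Z)$ and a constant independent of $\epsilon$ and $\theta$.

Take the inner product of (11) with $e$, and use $\delta=e+\delta^\dagger$ and (8). Then let $\epsilon\to0$ and divide by the acceptance probability. This gives
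$$\langle e,H^{-1}\mathbb E\bar g\rangle\ge\|e\|^2-C_1r.\tag{12}$$

*Step 3: a Lyapunov function.* Let $\Phi=e^\top(H^{-1}+(C_1/c_1)Q)e\asymp\|e\|^2$. The terms in $r$ from (10) and (12) cancel, leaving
$$\mathbb E_t\Phi_{t+1}\le\Phi_t-2\eta_t\|e_t\|^2+C\eta_t^2(1+\Phi_t).$$

The Robbins–Siegmund theorem [16] states the following. If nonnegative adapted sequences satisfy $\mathbb E_t\Phi_{t+1}\le(1+a_t)\Phi_t+a_t-b_t$ with $\sum a_t<\infty$, then almost surely $\Phi_t$ converges and $\sum b_t<\infty$. Here it gives convergence of $\Phi_t$ and $\sum\eta_t\|e_t\|^2<\infty$. Since $\sum\eta_t=\infty$, the limit is $0$.

For $\eta_t=c/(t+1)$ with $c$ large, and all large $t$,
$$\mathbb E\Phi_{t+1}\le\Big(1-\frac2{t+1}\Big)\mathbb E\Phi_t+\frac C{(t+1)^2}.$$
Induction gives $\mathbb E\Phi_t=O(1/t)$. ∎

**Proof of Corollary 6.3.** Here $\delta^\dagger=\sigma A^+\xi_v$, where $\xi_v\sim\mathcal N(0,I_m)$ is independent of $A$. Put $j=\min(m,d)$ and $l=\max(m,d)$. Let $W$ be the smaller of $AA^\top$ and $A^\top A$, a $j\times j$ standard Wishart matrix with $l$ degrees of freedom.

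By the singular value decomposition, $\|A^+\xi_v\|^2$ has the law of $G^\top W^{-1}G$, with $G\sim\mathcal N(0,I_j)$ independent of $W$. For every fixed unit vector $w$, we have $1/(w^\top W^{-1}w)\sim\chi^2_{l-j+1}$ [17, Section 3.2]. Conditioning on $G$ gives the stated law and its mean.

Gradient descent on $F_v$ converges to $\theta^\dagger+(I-A^+A)(\theta_0-\theta^*)$. The last term is orthogonal to $\delta^\dagger$. By rotation invariance, its mean square is $(1-m/d)_+\|\theta_0-\theta^*\|^2$. ∎

**Proof of Theorem 6.4.** *Lower bound.* The series $\sum\eta_t\bar g_t$ converges because $\theta_t$ does. The martingale $\sum\eta_t(\bar g_t-\mathbb E_t\bar g_t)$ converges because, by (10), its conditional variances are almost surely summable. Kronecker's lemma then gives $\frac1n\sum_{t<n}\mathbb E_t\bar g_t\to0$.

Put $w=-b\delta^\dagger/\sigma^2$. Jensen's inequality for the conditioned law gives
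$$\langle w,\mathbb E_t\bar g_t\rangle\le\log\frac1{\alpha_t}+\log\mathbb E_{\theta_t}e^{\langle w,g\rangle},\tag{13}$$
where the last expectation is over an unfiltered gradient at $\theta_t$. At $\theta^\dagger$, integrating first over the label noise gives
$$\mathbb E_{\theta^\dagger}e^{\langle w,g\rangle}=\Big(\mathbb E\,e^{-(x^\top\delta^\dagger)^2/(2\sigma^2)}\Big)^b=\Lambda^{-1}.$$
This is a finite Gaussian integral of the exponential of a quadratic form, so it is continuous in $\theta$ near $\theta^\dagger$. Averaging (13) gives $\liminf_n\frac1n\sum_{t<n}\log(1/\alpha_t)\ge\log\Lambda$. The arithmetic–geometric mean inequality proves the lower bound.

*Upper bound.* As $t\to\infty$, the scaled threshold tends to $0$, and $\limsup_t\gamma_t^2\le\gamma_*^2$, where $\gamma_*=\sqrt{1-\sigma^2/\mathcal R(\theta^\dagger)}$. By (9), $\mathbb P(Z_\gamma\ge0)$ is the probability that the first coordinate of a uniform point on the unit sphere of $\mathbb R^{b+1}$ is at least $-\gamma$. By continuity, $\liminf_t\alpha_t$ is at least the normalized area of a spherical cap with base radius $\sqrt{1-\gamma_*^2}=\Lambda^{-1/b}$.

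The area of a cap is at least that of its base. Writing $V_j$ for the volume of the unit ball in $\mathbb R^j$, we obtain
$$\liminf_t\alpha_t\ge\frac{V_b}{(b+1)V_{b+1}}\,\Lambda^{-1}\ge\frac{\Lambda^{-1}}{\sqrt{2\pi(b+1)}}.$$
The last step uses $V_b/V_{b+1}\ge\sqrt{(b+1)/(2\pi)}$, which follows from log-convexity of the Gamma function. ∎
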